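# An anchored inexact primal-dual algorithm for saddle point problems: optimal linear rates and weak convexity thresholds under calmness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study an anchored inexact primal-dual algorithm with a relative error criterion for bilinearly coupled saddle point problems. For convex-concave problems whose KKT system is calm with modulus $\theta$, Jiang, Wu, Cai and Zhang proved linear convergence with an exponent of order $\theta^{-2}$. We obtain an exponent of order $\theta^{-1}$, from any starting point, for every tolerance below one, and without knowing $\theta$. We then allow weakly convex functions with a $\rho$-hypomonotone KKT operator, where $\rho$ and $\theta\ge2$ are known and are measured in the metric of the algorithm. We prove local linear convergence to a KKT point if $\rho\theta<1/2$ and, under isolated calmness and an explicit bound on the tolerance, if $\rho\theta<1$. In the second case a single loop attains an exponent of order $(1-\rho\theta)/\theta$. For methods that form affine combinations of primal-dual steps, neither $1/2$ nor $1$ can be replaced by a larger constant in a dimension-free guarantee. If $\theta\ge20$ and $\rho\theta$ lies at least $1/\theta$ below the threshold, our exponents are optimal in this class, up to a constant factor under isolated calmness and up to a logarithm in general.

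**Keywords** Saddle point problems · Inexact primal-dual algorithm · Relative error · Calmness · Weak convexity · Lower bounds

**Mathematics subject classification** 90C25 · 90C26 · 90C47 · 65K15

## 1 Introduction

This paper concerns the saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y).\tag{1}$$

Here $\mathcal X,\mathcal Y$ are Euclidean spaces and $K$ is linear with $\|K\|=L$. The functions $f,g$ are proper, lower semicontinuous and weakly convex, meaning that they become convex after a multiple of $\|\cdot\|^2$ is added. We seek a KKT point of (1). For convex $f$ and $g$, the KKT points are the saddle points.

The primal-dual algorithm (PDA) of Chambolle and Pock [7] is

$$x^{k+1}=\mathrm{prox}_{\tau f}(x^k-\tau K^*y^k),\qquad y^{k+1}=\mathrm{prox}_{\sigma g}\big(y^k+\sigma K(2x^{k+1}-x^k)\big).$$

When $\tau\sigma L^2<1$, it is a proximal point method in a suitable metric [11]. Often a proximal mapping has to be computed by an inner solver. For convex $f,g$, Jiang, Wu, Cai and Zhang [12] proposed an inexact PDA (I-PDA) in which this solver is stopped by a relative error test with tolerance $\eta<1$. They proved convergence of the iterates and an ergodic $\mathcal O(1/N)$ rate. Their main result [12, Theorem 2] gives linear convergence under a calmness condition with modulus $\theta$. Its exponent, the number $c$ in a bound $Ce^{-ck}$, is at best of order $(1-\eta^2)/\theta^2$.

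Several related results are available. Alves, Lorenz and Naldi [2] derived relative error versions of PDA from the hybrid proximal extragradient (HPE) method [18]. With exact steps and convex data, restarting gives an exponent of order $1/\theta$; see Applegate et al. [4] for linear programs and Ding, Lu and Yang [8] under metric subregularity. Yang et al. [19] obtained accelerated sublinear rates for an inexact Halpern version of PDA with prescribed decaying tolerances.

Without monotonicity, the local convergence of the proximal point method was studied by Pennanen [15] and by Luke and Tam [14]. Evens et al. [9, 10] treated PDA and preconditioned proximal methods under weak Minty conditions. Their linear rate under subregularity again has an exponent of order $\theta^{-2}$. Bednarczuk, Tran and Syga [6] considered weakly convex functions under sharpness. Double-loop methods that approximate long proximal steps were analyzed by Liu et al. [13] and by Alacaoglu, Kim and Wright [1].

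These works suggest three questions. Can the exponent $1/\theta$ be reached with a fixed relative tolerance and unknown $\theta$? How much convexity can be given up when calmness holds? What is the best rate as that limit is approached?

We address them with an anchored inexact PDA (AI-PDA), in which both subproblems may be solved inexactly. Let $\rho$ be the hypomonotonicity constant of the KKT operator, so that $\rho=0$ for convex data. Both $\rho$ and $\theta$ are defined in Section 2 in the metric of PDA. Our upper bounds count primal-dual steps and are as follows.

| Assumptions | Tolerance | Starting point | Exponent | Result |
|---|---|---|---|---|
| convex, calm, $\theta\ge1$ unknown | $\eta<1$ | arbitrary | $\dfrac1{1000\,\theta}$ | Theorem 2 |
| calm, $\delta=1-2\rho\theta>0$ | $\eta<1$ | near the solution | $\dfrac{\delta}{20\,\theta\log(12/\delta)}$ | Theorem 3 |
| isolated calmness, $\delta=1-\rho\theta>0$ | $\eta\le\dfrac{\delta\theta}{1+\delta\theta}$ | near the solution | $\dfrac{\delta}{250\,\theta}$ | Theorem 4 |

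In the last two rows, $\rho$ and $\theta\ge2$ are known, and the starting point is arbitrary if calmness holds globally. Numerical constants have not been optimized. By comparison, PDA and I-PDA can already fail to converge when $\rho=2/\theta^2$ (Remark 1).

Theorem 5 gives lower bounds for all methods that form affine combinations of primal-dual steps. In this class the constants $1/2$ and $1$ cannot be increased. For $\theta\ge20$ and $\delta\ge1/\theta$, the three exponents are optimal up to constants, apart from the logarithm in the second row.

The ingredients of the algorithm have precedents. The anchored step is a variant of the regularized HPE step of Alves, Monteiro and Svaiter [3], and a slowly moving proximal center was used by Zhang and Luo [20]. The range $\rho\theta<1$ is suggested by [1], since isolated calmness implies a local weak Minty condition with parameter $\rho\theta^2$ and resolvents exist for steps below $1/\rho$. The bounds in [1] are sublinear, and both loops deteriorate near the threshold. Our main contributions are the single-loop analysis, which loses only one factor $\delta$ and admits relative errors, and the lower bounds, which separate the two thresholds.

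Section 2 fixes the setting. Section 3 presents the algorithm and its global convergence for convex data. Linear convergence is proved in Section 4 and the lower bounds in Section 5. Section 6 discusses some models, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations and basic concepts

If $f+\frac c2\|\cdot\|^2$ is convex, we put $\partial f(x):=\partial(f+\frac c2\|\cdot\|^2)(x)-cx$, and likewise for $g$. Fix $\tau,\sigma>0$ with $\tau\sigma L^2<1$. For $u=(x,y)\in\mathcal U:=\mathcal X\times\mathcal Y$, let

$$Tu:=\begin{pmatrix}\partial f(x)+K^*y\\ \partial g(y)-Kx\end{pmatrix},\qquad G:=\begin{pmatrix}\frac1\tau I&-K^*\\-K&\frac1\sigma I\end{pmatrix},\qquad A:=G^{-1}T.$$

The operator $G$ is positive definite, and $\widehat{\mathcal U}:=A^{-1}(0)$ is the set of KKT points. We write

$$[u,u']:=\langle u,Gu'\rangle,\qquad |u|:=[u,u]^{1/2},\qquad d(u):=\inf_{\hat u\in\widehat{\mathcal U}}|u-\hat u|.$$

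The following assumption is in force throughout.

**Assumption 1** *The set $\widehat{\mathcal U}$ is nonempty, and for some $\rho\in[0,1)$,*

$$[v-v',u-u']\ge-\rho|u-u'|^2\qquad\forall\,v\in Au,\ v'\in Au'.\tag{2}$$

Inequality (2) holds if $f+\frac{\rho_f}2\|\cdot\|^2$ and $g+\frac{\rho_g}2\|\cdot\|^2$ are convex and $\mathrm{diag}(\rho_fI,\rho_gI)\preceq\rho G$. For convex $f,g$ we take $\rho=0$.

**Definition 1** Problem (1) is *calm* at $\hat u\in\widehat{\mathcal U}$ with modulus $\theta$ and radius $r\in(0,\infty]$ if

$$d(u)\le\theta|v|\qquad\text{whenever } v\in Au,\ |u-\hat u|\le r.\tag{3}$$

It has the *isolated calmness* property if (3) holds with $|u-\hat u|$ in place of $d(u)$.

The condition in [12, (44)] is the local Euclidean bound $\mathrm{dist}(u,\widehat{\mathcal U})\le\theta'\|\mathcal R(u)\|$, where

$$\mathcal R(u)=\big(x-\mathrm{prox}_f(x-K^*y),\ y-\mathrm{prox}_g(y+Kx)\big).$$

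For convex $f,g$, nonexpansiveness of the proximal mappings gives $\|\mathcal R(u)\|\le\|t\|$ for every $t\in Tu$. Hence that condition implies (3) with $\theta=\|G\|\theta'$.

For large $c$, the operator $T+cG$ is the sum of a convex subdifferential and a monotone linear map. Thus $A+(c+1)I$ is onto, and by (2) and Minty's theorem $A+\rho I$ is maximal monotone for $[\cdot,\cdot]$. In particular, $A$ has a closed graph. For $\beta>\rho$ and $w\in\mathcal U$ there is a unique point $z=:J_\beta(w)$ with

$$\beta(w-z)\in Az.$$

The map $J_\beta$ is Lipschitz with constant $\beta/(\beta-\rho)$, and its fixed point set is $\widehat{\mathcal U}$.

**Lemma 1** *Let $\beta>0$.*

*(i) If $\beta\ge2\rho$, then $I-J_\beta$ is nonexpansive. In particular, $|w-J_\beta(w)|\le d(w)$.*

*(ii) If $\rho=0$ and $\beta'\ge\beta/2$, then $|w-J_{\beta'}(w)|\le2|w-J_\beta(w)|$.*

*Proof* (i) Put $t=J_\beta(w)-J_\beta(w')$ and $a=w-w'-t$. By (2), $2[a,t]\ge-(2\rho/\beta)|t|^2\ge-|t|^2$. Hence $|a+t|^2\ge|a|^2$.

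(ii) Put $a=w-J_\beta(w)$ and $a'=w-J_{\beta'}(w)$. Monotonicity gives $[\beta a-\beta'a',a'-a]\ge0$. By the Cauchy–Schwarz inequality, $(|a'|-|a|)(\beta'|a'|-\beta|a|)\le0$. Thus $|a'|\le\max\{1,\beta/\beta'\}|a|$. □

### 2.2 Inexact subproblem solution

An inexact primal-dual step at $p=(p_x,p_y)$ consists of a point $\tilde u=(\tilde x,\tilde y)$ and an error $e=(e_x,e_y)$ such that

$$\begin{aligned}e_x&\in\partial f(\tilde x)+K^*p_y+\tfrac1\tau(\tilde x-p_x),\\ e_y&\in\partial g(\tilde y)-K(2\tilde x-p_x)+\tfrac1\sigma(\tilde y-p_y).\end{aligned}\tag{4}$$

Equivalently, $e\in T\tilde u+G(\tilde u-p)$, that is, $\tilde u=J_1(p+G^{-1}e)$. The exact PDA step is therefore $J_1$. As in [12], we suppose that the inner solvers can produce pairs $(\tilde u,e)$ satisfying (4) with $e$ arbitrarily small.

## 3 An anchored inexact primal-dual algorithm

The method takes each primal-dual step at a convex combination of the current iterate and an anchor.

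**Algorithm 1** (AI-PDA)

**0. Initialization.** Choose $\eta\in(0,1)$, $\zeta\in(0,1/7]$, a point $u^0\in\mathcal U$, and one of the two rules in step 3. Set $w^0=u^0$ and $k=0$.

**1. Solve the subproblems inexactly.** With the current weight $\beta\in(0,1/2]$, set $p^k=(1-\beta)u^k+\beta w^k$. Find $(\tilde u^k,e^k)$ satisfying (4) at $p^k$ and

$$\langle e^k,G^{-1}e^k\rangle\le\eta^2\big((1-\beta)|\tilde u^k-u^k|^2+\zeta^2\beta|u^k-w^k|^2\big).\tag{5}$$

**2. Correct.** Set $u^{k+1}=\tilde u^k-G^{-1}e^k$.

**3. Update the anchor** by the chosen rule, increase $k$, and return to step 1.

- *Rule E (epochs).* The iterations are grouped into epochs $j=0,1,\dots$. Epoch $j$ uses a weight $\beta_j$ and has $m_j=\lceil(2/\beta_j)\log(1/\zeta)\rceil$ iterations. Throughout the epoch, the anchor equals the first iterate of that epoch, denoted by $w_j$.
- *Rule S (single loop).* The weight $\beta$ is constant, and $w^{k+1}=w^k+\gamma(u^{k+1}-w^k)$ with a fixed $\gamma>0$.

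If $e_x^k=0$, the left side of (5) equals $\|e_y^k\|_H^2$ with $H=(\frac1\sigma I-\tau KK^*)^{-1}$. Setting $\beta=0$ then gives the criterion of [12]. Applying $G^{-1}$ requires the same linear system as applying $H$.

**Lemma 2** *Unless $u^k=w^k\in\widehat{\mathcal U}$, every pair satisfying (4) at $p^k$ with sufficiently small error also satisfies (5).*

*Proof* As $e^k\to0$ we have $\tilde u^k\to J_1(p^k)$. The right side of (5) therefore has a positive limit unless $u^k=w^k=J_1(u^k)$. □

In the exceptional case we take $\tilde u^k=u^k$ and $e^k=0$. The analysis rests on the next lemma.

**Lemma 3** *Write $u,w,\tilde u,u^+$ for $u^k,w^k,\tilde u^k,u^{k+1}$. Put $\varepsilon=\tilde u-u^+$ and $v=p^k-u^+$. Then $v\in A\tilde u$, the left side of (5) equals $|\varepsilon|^2$, and for every $c\in\mathcal U$,*

$$2[v,\tilde u-c]=(1-\beta)\big(|u-c|^2-|\tilde u-u|^2\big)+\beta\big(|w-c|^2-|\tilde u-w|^2\big)-|u^+-c|^2+|\varepsilon|^2.\tag{6}$$

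*Moreover, for every $z\in\mathcal U$ and $z^+=J_1((1-\beta)z+\beta w)$,*

$$|u^+-z^+|^2+(\beta-2\rho)|\tilde u-z^+|^2\le(1-\beta)|u-z|^2+|\varepsilon|^2-(1-\beta)|\tilde u-u+z-z^+|^2.\tag{7}$$

*Proof* The first two claims follow from (4) and $\varepsilon=G^{-1}e^k$. For (6), write

$$v=(1-\beta)(u-\tilde u)+\beta(w-\tilde u)-(u^+-\tilde u)$$

and use $2[a-\tilde u,\tilde u-c]=|a-c|^2-|a-\tilde u|^2-|\tilde u-c|^2$ for $a=u,w,u^+$.

For (7), let $v'=(1-\beta)z+\beta w-z^+\in Az^+$ and $t=\tilde u-z^+$. Since $v-v'=(1-\beta)(u-z)-(u^+-z^+)$, inequality (2) gives

$$-2\rho|t|^2\le2[v-v',t]=(1-\beta)\big(|u-z|^2+|t|^2-|t-u+z|^2\big)-\big(|u^+-z^+|^2+|t|^2-|\varepsilon|^2\big).$$

This is (7). □

Under Rule E we use the notation

$$z_j:=J_{\beta_j}(w_j),\qquad R_j:=|w_j-z_j|.$$

If $k$ is the $i$th iteration of epoch $j$, where $0\le i<m_j$, we put $\lambda_k:=(1-\beta_j)^{m_j-1-i}$. For $c=(x,y)\in\mathrm{dom}f\times\mathrm{dom}\,g$, let $\Gamma(\tilde u,c):=\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y)$.

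**Lemma 4** *Under Rule E, suppose that $\beta_j\ge2\rho$. Then every iterate $u^k$ of epoch $j$ satisfies $|u^k-z_j|\le R_j$, and*

$$|w_{j+1}-z_j|\le3\zeta R_j.\tag{8}$$

*If $f,g$ are convex, then also*

$$2\sum_{k\in\text{epoch }j}\lambda_k\Gamma(\tilde u^k,c)\le|w_j-c|^2-|w_{j+1}-c|^2-\tfrac14R_j^2.\tag{9}$$

*Proof* We write $\beta,m,z,R$ for $\beta_j,m_j,z_j,R_j$. For this $z$ we have $z^+=z$ in (7). By (5),

$$|u^{k+1}-z|^2+(\beta-2\rho)|\tilde u^k-z|^2\le(1-\beta)|u^k-z|^2+\zeta^2\beta|u^k-w_j|^2.$$

Since $4\zeta^2\le1$, induction gives $|u^k-z|\le R$ and $|u^k-w_j|\le2R$. Multiply the inequality by $\lambda_k$ and sum over the epoch. We have $(1-\beta)^m\le\zeta^2$ and $\beta\sum\lambda_k=1-(1-\beta)^m$, so

$$|w_{j+1}-z|^2+(\beta-2\rho)\sum\lambda_k|\tilde u^k-z|^2\le5\zeta^2R^2.\tag{10}$$

This proves (8).

For convex $f,g$, the subgradient inequalities give $\Gamma(\tilde u,c)\le[v,\tilde u-c]$ for $v\in A\tilde u$. Summing (6) with the weights $\lambda_k$ and using (5), we get

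$$2\sum\lambda_k\Gamma(\tilde u^k,c)\le|w_j-c|^2-|w_{j+1}-c|^2-\beta\sum\lambda_k|\tilde u^k-w_j|^2+4\zeta^2R^2.$$

Now $|\tilde u^k-w_j|^2\ge\frac12R^2-|\tilde u^k-z|^2$. By (10) with $\rho=0$, the last two terms add up to at most $-(\frac{1-\zeta^2}2-9\zeta^2)R^2\le-\frac14R^2$. □

The next theorem shows that anchoring preserves the guarantees of [12, Theorem 1], with a weighted average.

**Theorem 1** *Let $f,g$ be convex, and use Rule E with arbitrary weights $\beta_j\in(0,1/2]$. Then $\{u^k\}$ and $\{\tilde u^k\}$ converge to the same point $u^\infty\in\widehat{\mathcal U}$. If the first $N$ iterations form complete epochs and $U^N=\sum_{k<N}\lambda_k\tilde u^k/\sum_{k<N}\lambda_k$, then*

$$\Gamma(U^N,c)\le\frac{2\log(1/\zeta)\,|u^0-c|^2}{N}\qquad\forall\,c\in\mathrm{dom}f\times\mathrm{dom}\,g.$$

*Proof* For $c\in\widehat{\mathcal U}$ we have $\Gamma(\cdot,c)\ge0$, so (9) gives

$$|w_{j+1}-c|^2\le|w_j-c|^2-\tfrac14R_j^2.\tag{11}$$

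Thus $\{w_j\}$ is bounded and $R_j\to0$. Since $\beta_j(w_j-z_j)\in Az_j$ and the graph of $A$ is closed, every cluster point of $\{w_j\}$ lies in $\widehat{\mathcal U}$. Taking such a point as $c$ in (11) shows that $\{w_j\}$ converges.

In epoch $j$ we have $|u^k-w_j|\le2R_j$. Moreover, (5) gives $|\tilde u^k-u^{k+1}|\le\eta(|\tilde u^k-u^{k+1}|+4R_j)$. Hence $\{u^k\}$ and $\{\tilde u^k\}$ have the same limit as $\{w_j\}$.

The weights of epoch $j$ add up to at least $(1-\zeta^2)/\beta_j\ge m_j/(4\log(1/\zeta))$. The last claim follows by summing (9) and using the convexity of $\Gamma(\cdot,c)$. □

## 4 Linear convergence

### 4.1 Convex problems with unknown modulus

If $\beta_j\ge2\rho$ and $z_j$ lies in the ball where (3) holds, then $d(z_j)\le\theta\beta_jR_j$. By (8) and Lemma 1(i),

$$d(w_{j+1})\le(\theta\beta_j+3\zeta)R_j\le(\theta\beta_j+3\zeta)\,d(w_j).\tag{12}$$

So the weight should be of order $1/\theta$. It can be found from the observed lengths $s_j:=|w_{j+1}-w_j|$. Take $\zeta=1/100$, $\beta_0=\beta_1=1/2$ and, for $j\ge1$,

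$$\beta_{j+1}=\begin{cases}\min\{2\beta_j,1/2\}&\text{if }s_j\le s_{j-1}/8,\\ \beta_j/2&\text{otherwise.}\end{cases}\tag{13}$$

**Theorem 2** *Let $f,g$ be convex, and use Rule E with (13), any $\eta\in(0,1)$ and any $u^0$. Suppose that (1) is calm at the limit $u^\infty$ with modulus $\theta\ge1$ and radius $r$.*

*(i) There is $\xi<1$ such that $d(w_{j+1})\le\xi\,d(w_j)$ for all $j$.*

*(ii) There is a constant $C$, which may depend on the run, such that*

$$|u^k-u^\infty|\le C\exp\Big(-\frac{k}{1000\,\theta}\Big)\qquad\forall\,k\ge0.$$

*If $r\ge|u^0-u^\infty|$, then $C$ can be taken to be an absolute constant times $\theta^3d(u^0)$.*

*Proof* (i) For large $j$, the point $z_j$ lies in the calmness ball, so $d(w_j)\le(1+\theta/2)R_j$. For each of the finitely many other indices, either $R_j>0$ or $d(w_j)=0$. The claim follows from (11).

(ii) Call epoch $j$ successful if $s_j\le s_{j-1}/8$. By (8), $0.97R_j\le s_j\le1.03R_j$. Put $J=J_{\beta_{j-1}}$. Lemma 1 and the nonexpansiveness of $J$ give

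$$R_j\le2|w_j-J(w_j)|\le2\big(|w_j-z_{j-1}|+|J(w_{j-1})-J(z_{j-1})|\big)\le2.06\,R_{j-1}.$$

Hence $s_j\le3s_{j-1}$ for every $j\ge1$.

Once $z_{j-1}$ is in the calmness ball, (12) together with $R_j\le d(w_j)$ and $\beta_{j-1}\le2\beta_j$ gives

$$s_j\le\tfrac{1.03}{0.97}(2\theta\beta_j+0.03)s_{j-1}.$$

From then on, every epoch with $\beta_j\le1/(25\theta)$ is successful. By (13), there is $j_1\ge1$ such that $\beta_j>1/(50\theta)$ for all $j\ge j_1$. These epochs have length at most $462\,\theta$.

Among the $n$ epochs starting with $j_1$, let $n_+$ be successful and $n_-$ unsuccessful. Since $1/(50\theta)<\beta_{j_1+n}\le2^{n_+-n_--1}$, we have $n_--n_+\le\log_2(25\theta)$. Therefore

$$s_{j_1+n-1}\le3^{n_-}8^{-n_+}s_{j_1-1}=(3/8)^{n/2}\,24^{(n_--n_+)/2}s_{j_1-1}\le(25\theta)^3(3/8)^{n/2}s_{j_1-1}.$$

In epoch $j$ we have $|u^k-u^\infty|\le2R_j+\sum_{i\ge j}s_i$. The estimate follows because $\frac12\log\frac83>\frac{462}{1000}$.

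If $r\ge|u^0-u^\infty|$, then $|z_j-u^\infty|\le|w_j-u^\infty|\le r$ for all $j$. We may then take $j_1=1$ and use $s_0\le1.03\,d(u^0)$. □

### 4.2 Weakly convex problems under calmness

Estimate (12) does not use convexity. It requires $\beta_j\ge2\rho$, and it gives a contraction for small $\zeta$ if $\theta\beta_j<1$. This leads to the first threshold.

**Theorem 3** *Let (1) be calm at $\hat u$ with modulus $\theta\ge2$ and radius $r$, and suppose that $\delta:=1-2\rho\theta>0$. Use Rule E with any $\eta\in(0,1)$ and*

$$\beta_j=\rho+\frac1{2\theta},\qquad\zeta=\frac\delta{12}.$$

*If $|u^0-\hat u|\le\delta r/6$, then $d(w_{j+1})\le(1-\delta/4)\,d(w_j)$ for all $j$. The iterates converge to some $u^\infty\in\widehat{\mathcal U}$, and*

$$|u^k-u^\infty|\le\frac{10}\delta\exp\Big(-\frac{\delta k}{20\,\theta\log(12/\delta)}\Big)d(u^0).$$

*Proof* We have $2\rho\le\beta_j\le1/2$ and $\theta\beta_j+3\zeta=1-\delta/4$. By Lemmas 1 and 4, $R_j\le d(w_j)$ and $|w_{j+1}-w_j|\le\frac54d(w_j)$. If the contraction holds for all epochs before $j$, then

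$$|z_j-\hat u|\le|u^0-\hat u|+\tfrac54\sum_{i\le j}d(w_i)\le(1+5/\delta)|u^0-\hat u|\le r.$$

So (12) applies, and the contraction holds for epoch $j$ as well.

It follows that $\{w_j\}$ has finite length and converges to a point $u^\infty$ of the closed set $\widehat{\mathcal U}$. In epoch $j$,

$$|u^k-u^\infty|\le(2+5/\delta)\,d(w_j)\le\frac7\delta(1-\delta/4)^jd(u^0).$$

The common epoch length $m$ is at most $5\theta\log(12/\delta)$, and $j\ge k/m-1$. This gives the stated bound. □

### 4.3 Weakly convex problems under isolated calmness

Under isolated calmness, Rule S doubles the admissible range of $\rho$ and removes the logarithm. The proof compares the iterates with an exact trajectory that is driven by the same anchors and starts at the solution.

**Theorem 4** *Let (1) have the isolated calmness property at $\hat u$ with modulus $\theta\ge2$ and radius $r$, and suppose that $\delta:=1-\rho\theta>0$. Use Rule S with*

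$$\beta=\frac1\theta,\qquad\gamma=\frac{\delta}{50\,\theta},\qquad\zeta=\frac\delta{40},\qquad\eta\le\frac{\delta\theta}{1+\delta\theta}.$$

*If $|u^0-\hat u|\le\delta r/4$, then*

$$|u^k-\hat u|\le\frac{10}{\sqrt\delta}\exp\Big(-\frac{\delta k}{250\,\theta}\Big)|u^0-\hat u|\qquad\forall\,k\ge0.$$

*Proof* Translate so that $\hat u=0$. Put

$$\nu=\beta-\rho=\delta\beta=50\gamma,\qquad h=\frac\beta{1-\beta}\in[\beta,1].$$

Define $z^0=0$ and

$$z^{k+1}=J_1\big((1-\beta)z^k+\beta w^k\big),\qquad b^k=\frac{z^k-z^{k+1}}h,\qquad\omega^k=w^k+b^k.$$

Then $\beta(\omega^k-z^{k+1})\in Az^{k+1}$. Thus $z^{k+1}=J_\beta(\omega^k)$ and $|z^{k+1}|\le|\omega^k|/\delta$. With $\alpha=\frac25(1-\beta+\frac\nu2)\in[\frac15,\frac25]$, let

$$E_k=|w^k|^2+|b^k|^2,\qquad D_k=|u^k-z^k|^2,$$

$$W_k=|w^k|^2+(1+2\nu)|b^k|^2+\alpha D_k,\qquad V_k=W_k-\frac{2\gamma}h|z^k|^2.$$

We first fix $k$ with $|z^{k+1}|\le r$ and estimate $V_{k+1}$. We omit the superscript $k$ on $w,b,\omega$. Isolated calmness gives $|z^{k+1}|\le|\omega-z^{k+1}|$. Together with (2), this yields

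$$\delta|z^{k+1}|^2\le[z^{k+1},\omega]\le\tfrac12|\omega|^2\le E_k.\tag{14}$$

*Step 1: the exact trajectory and the anchor.* Put $\Delta=u^{k+1}-z^{k+1}$ and

$$q=w^{k+1}-w=\gamma(z^{k+1}+\Delta-w).$$

By (2),

$$[\omega^{k+1}-\omega,\,z^{k+2}-z^{k+1}]\ge\delta|z^{k+2}-z^{k+1}|^2.$$

Since $z^{k+2}-z^{k+1}=-hb^{k+1}$, this reads $(1+\delta h)|b^{k+1}|^2\le[b-q,b^{k+1}]$. As $\delta h\ge\nu$, we get $(1+2\nu)|b^{k+1}|^2\le|b-q|^2$. Hence

$$|w^{k+1}|^2+(1+2\nu)|b^{k+1}|^2\le E_k+2[q,w-b]+2|q|^2.\tag{15}$$

Using $w-b=\omega-2b$, we expand

$$\tfrac2\gamma[q,w-b]=2[z^{k+1},\omega]-4[z^{k+1},b]-2|w|^2+2[w,b]+2[\Delta,w-b].$$

The first term is at most $|w+b|^2$ by (14). Since $z^k=z^{k+1}+hb$, the second equals $\frac2h(|z^{k+1}|^2-|z^k|^2)+2h|b|^2$. We also have

$$4[w,b]\le\tfrac14|w|^2+16|b|^2,\qquad2[\Delta,w-b]\le\tfrac18|w|^2+|b|^2+9D_{k+1}.$$

Therefore

$$\tfrac2\gamma[q,w-b]\le\tfrac2h\big(|z^{k+1}|^2-|z^k|^2\big)-\tfrac58|w|^2+20|b|^2+9D_{k+1}.$$

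By (14) and $\gamma/\delta\le1/100$,

$$2|q|^2\le6\gamma^2\big(E_k/\delta+D_{k+1}+|w|^2\big)\le\gamma\big(\tfrac18|w|^2+|b|^2+D_{k+1}\big).$$

Substituting the last two estimates into (15) gives

$$V_{k+1}-\alpha D_{k+1}\le V_k-\alpha D_k-2\nu|b|^2+\gamma\big(-\tfrac12|w|^2+21|b|^2+10D_{k+1}\big).\tag{16}$$

*Step 2: the effect of the errors.* Let $\varepsilon=\tilde u^k-u^{k+1}$ and $X=\tilde u^k-u^k+hb$. We have $2\rho-\beta=\rho-\nu$ and

$$(\rho-\nu)|\Delta+\varepsilon|^2\le\rho|\Delta|^2+\frac{\beta^2}\nu|\varepsilon|^2.$$

This is clear if $\rho\le\nu$. Otherwise it follows from $|\Delta+\varepsilon|^2\le\frac\rho{\rho-\nu}|\Delta|^2+\frac\rho\nu|\varepsilon|^2$.

Put $\chi=\nu/(\nu+\beta^2)=\delta\theta/(1+\delta\theta)$. Inequality (7) with $z=z^k$, followed by (5) with $\eta\le\chi$, gives

$$\begin{aligned}(1-\rho)D_{k+1}&\le(1-\beta)D_k+|\varepsilon|^2/\chi-(1-\beta)|X|^2\\&\le(1-\beta)D_k+(1-\beta)\big(\chi|X-hb|^2-|X|^2\big)+\zeta^2\beta|u^k-w|^2.\end{aligned}$$

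The middle term is at most $(1-\beta)\frac\chi{1-\chi}h^2|b|^2\le2\nu|b|^2$. For the last term, write $u^k-w=(u^k-z^k)+z^{k+1}+hb-w$. By (14), $|u^k-w|^2\le8(D_k+E_k)/\delta$. Thus

$$(1-\beta+\nu)D_{k+1}\le(1-\beta)D_k+2\nu|b|^2+\tfrac\nu{200}(D_k+E_k).$$

Multiplication by $2/5$ turns this into

$$(\alpha+10\gamma)D_{k+1}\le(\alpha-10\gamma)D_k+40\gamma|b|^2+\tfrac\gamma{10}(D_k+E_k).\tag{17}$$

Add (16) and (17), and use $2\nu=100\gamma$ and $V_k\le W_k$. With $\xi:=1-\nu/125$ we obtain

$$V_{k+1}\le V_k-\gamma\big(0.4|w|^2+38.9|b|^2+9.9D_k\big)\le V_k-0.4\gamma W_k\le\xi V_k.\tag{18}$$

*Step 3: induction.* We claim that $W_k\le8\xi^k|u^0|^2$ for all $k$. Since $|z^1|\le\beta|u^0|/(1-\rho)\le h|u^0|$, we have $|b^0|\le|u^0|$ and $V_0=W_0\le4|u^0|^2$.

Suppose that the claim holds up to $k$. For $i\le k$,

$$|z^{i+1}|\le\sqrt{2W_i}/\delta\le4|u^0|/\delta\le r.$$

So (14) and (18) hold at all these indices. Because $2\gamma/(h\delta)\le1/25$,

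$$W_{k+1}=V_{k+1}+\frac{2\gamma}h|z^{k+1}|^2\le4\xi^{k+1}|u^0|^2+\frac{W_k}{25}\le8\xi^{k+1}|u^0|^2.$$

This proves the claim. Finally,

$$|u^{k+1}|\le|z^{k+1}|+\sqrt{D_{k+1}}\le\sqrt{W_k/\delta}+\sqrt{5W_{k+1}}\le10\,\delta^{-1/2}\xi^{(k+1)/2}|u^0|,$$

and $\xi^{1/2}\le\exp(-\delta/(250\theta))$. □

## 5 Lower bounds

We now examine the sharpness of Theorems 2–4 in the following class.

**Definition 2** An *$N$-step method* starts from $u^0$, evaluates the exact primal-dual step $J_1$ at $N$ points, and returns a point $u^{\rm out}$. Each query point, and the output, must be an affine combination of $u^0$ and the values of $J_1$ obtained so far. The coefficients may depend on the problem in any way.

The class contains relaxed, inertial, averaged, restarted, Halpern and Anderson versions of PDA with fixed $\tau,\sigma$. It also contains I-PDA and AI-PDA when the inner solvers return exact solutions, which both error criteria allow. If $A$ is linear, then $u^{\rm out}=P(J_1)u^0$ for a real polynomial $P$ with $\deg P\le N$ and $P(1)=1$.

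We use the standard passage from spectral sets to polynomial lower bounds; see [5] for its use in games. The specific task here is to realize suitable spectra by problems of the form (1).

Let $\theta\ge20$, $\mu=1/\theta$, $0\le\rho<1$ and $\tau=\sigma=1$. An *instance* is a problem (1) with quadratic forms $f,g$ and $\|K\|<1$ that satisfies (2), and (3) with $r=\infty$. It is *regular* if $A$ is injective, in which case isolated calmness holds. Finite direct sums of instances are instances, and they are regular if all summands are.

**Lemma 5** *Put $s_0=\mu+2\mu^2$ and $s=1/(\theta-1)$. A number $\lambda\in\mathbb C\setminus\{0\}$ is an eigenvalue of $A$ for some instance in each of the following cases:*

*(a) $\operatorname{Re}\lambda=0$ and $|\lambda|\ge\mu$;*

*(b) $|\lambda|=s_0$ and $(1+s_0)\operatorname{Re}\lambda\ge-\rho$;*

*(c) $|\lambda|\le s$ and $(1-s^2)\operatorname{Re}\lambda\ge s-2\rho(1-s)\ge0$.*

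*In cases (a) and (b), the instance can be chosen regular with $\mathcal X=\mathcal Y=\mathbb R$.*

*Proof* If $\|K\|\le\kappa<1$, then $(1-\kappa)I\preceq G\preceq(1+\kappa)I$. So (2) and (3) follow from the Euclidean inequalities

$$\langle Tu,u\rangle\ge-\rho(1-\kappa)\|u\|^2,\qquad\|Tu\|\ge\mu(1+\kappa)\,\mathrm{dist}(u,\ker T).\tag{19}$$

For the scalar problem $f=ax^2/2$, $g=ay^2/2$, $K=\kappa$, we have

$$\operatorname{tr}A=\frac{2a}{1-\kappa^2},\qquad\det A=\frac{a^2+\kappa^2}{1-\kappa^2}.$$

(a) Take $a=0$ and $\kappa/\sqrt{1-\kappa^2}=|\lambda|$. Then $A$ is skew-adjoint for $[\cdot,\cdot]$ and $|Au|=|\lambda||u|$. This gives (2) and (3) directly.

(b) By the intermediate value theorem, there is $\kappa\in[0,s_0]$ with

$$(1-\kappa^2)(\operatorname{Re}\lambda)^2+\frac{\kappa^2}{1-\kappa^2}=s_0^2.$$

Take $a=(1-\kappa^2)\operatorname{Re}\lambda$. The eigenvalues of $A$ are then $\lambda$ and $\bar\lambda$. We have $a\ge-\rho(1-\kappa)$ and $\|Tu\|=s_0\sqrt{1-\kappa^2}\,\|u\|$. Since $s_0\sqrt{1-\kappa^2}/(1+\kappa)\ge s_0(1-s_0)\ge\mu$, (19) holds.

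(c) Let $\mathcal X=\mathcal Y=\mathbb R^2$ and identify $u$ with $x+iy\in\mathbb C^2$. Every $\ell\in\mathbb C$ with $0<|\ell|\le1$ equals $a^\top a$ for a unit vector of the form $a=e^{i\phi}(\cos\psi,i\sin\psi)$. Write $s\,aa^\top=Q-iK$ with real symmetric $Q,K$, and let $f=g=\frac12\langle Q\,\cdot,\cdot\rangle$. Then $\|K\|\le s$ and, with $h=s/2$,

$$Tu=s\,aa^\top u,\qquad Gu=u+h(aa^\top-\bar a\bar a^\top)\bar u.$$

We have $\|Tu\|=s\,\mathrm{dist}(u,\ker T)$ and $s=\mu(1+s)$. Also $Q\succeq-s\|\operatorname{Im}a\|^2I=-\frac s2(1-\operatorname{Re}\ell)I$. Thus (19) holds with $\kappa=s$ as soon as

$$s\operatorname{Re}\ell\ge s-2\rho(1-s).\tag{20}$$

The nonzero eigenvalues of $A$ are $s$ times those of the real-linear map $c\mapsto m:=a^\top G^{-1}(ac)$ on $\mathbb C$. Put $u=G^{-1}(ac)$ and $n=\bar a^\top u$. Multiplying $Gu=ac$ by $a^\top$ and by $\bar a^\top$ gives

$$m+h(\ell\bar n-\bar m)=\ell c,\qquad n+h(\bar n-\bar\ell\bar m)=c.$$

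Hence $c-h\bar n=(m-h\bar m)/\ell$ and $n=(m-h\bar m)/\ell+h\bar\ell\bar m$. With $1/\ell=X+iY$, eliminating $n$ yields

$$c=\big(1/\ell-h^2/\bar\ell+h^2\ell\big)m-2ihY\bar m.$$

A map $m\mapsto bm+b'\bar m$ has trace $2\operatorname{Re}b$ and determinant $|b|^2-|b'|^2$. The eigenvalues of $m\mapsto c$ are therefore $c_1X\pm ic_2Y$, where, for $t=|\ell|$,

$$c_1(t)=1-h^2(1-t^2),\qquad c_2(t)=\sqrt{(1+h^2(1-t^2))^2-4h^2}.$$

Both $c_1^2$ and $c_2^2$ lie in $[1-s^2,1]$.

Write $s/\lambda=X'+iY'$. Then $X'\ge0$ and $X'^2+Y'^2\ge1$. By the intermediate value theorem, there is $t\in(0,1]$ with

$$t^2\big(X'^2/c_1(t)^2+Y'^2/c_2(t)^2\big)=1.$$

Define $\ell$ by $1/\ell=X'/c_1(t)+iY'/c_2(t)$. Then $|\ell|=t$, and $\lambda$ is an eigenvalue of $A$. Finally,

$$s\operatorname{Re}\ell=\frac{sX}{X^2+Y^2}\ge(1-s^2)\frac{sX'}{X'^2+Y'^2}=(1-s^2)\operatorname{Re}\lambda,$$

which gives (20). □

For a nondegenerate segment, circular arc or circle $\Lambda\subset\mathbb C$, let $\Phi_\Lambda$ be the Green function of its exterior with pole at infinity, extended by zero. We use the following classical facts [16].

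- The function $\Phi_\Lambda$ is continuous, and harmonic off $\Lambda$.
- If $\Lambda\subset\{|\lambda|\le R\}$, then $\Phi_\Lambda(\lambda)\ge\log(|\lambda|/R)$.
- For $\Lambda=\{Re^{i\phi}:|\phi|\le\pi-\psi\}$, we have $\Phi_\Lambda(0)=-\log\cos(\psi/2)$.
- For $\Lambda=\{x_0+it:|t|\le R\}$ with $x_0>0$, we have $\Phi_\Lambda(0)=\operatorname{arsinh}(x_0/R)$.

**Lemma 6** *Let $\Lambda_0=\{it:t\in\mathbb R,\ |t|\ge\mu\}$, and let $\Lambda\subset\{0<|\lambda|\le2\mu\}$ be a set as above. If $\deg P\le N$ and $P(1)=1$, then $F(\lambda):=P(1/(1+\lambda))$ satisfies*

$$M:=\sup_{\Lambda_0\cup\Lambda}|F|\ge\exp\big(-145N\mu\,\Phi_\Lambda(0)\big).$$

*Proof* The function $\varphi(t)=2\mu t/(1-t^2)$ maps the unit disc conformally onto $\mathbb C\setminus\Lambda_0$. It takes the value $-1$ at $t_0=\mu-\sqrt{1+\mu^2}$, and $0<1+t_0\le\mu$. In the closed disc, $F\circ\varphi$ has at most a pole of order $N$ at $t_0$. The maximum principle gives

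$$|F(\varphi(t))|\le M\Big|\frac{1-t_0t}{t-t_0}\Big|^N=M\Big(1+\frac{(1-t_0^2)(1-|t|^2)}{|t-t_0|^2}\Big)^{N/2}.$$

If $|\varphi(t)|\le4\mu$, then $|t|\le4|1+t|$. Hence $|1+t|\ge1/5$ and $|t-t_0|\ge1/10$. It follows that $|F|\le Me^{100N\mu}$ on $\{|\lambda|\le4\mu\}$.

On the circle $|\lambda|=4\mu$ we have $\Phi_\Lambda\ge\log2$. So the function $\log|F|-\log M-145N\mu\,\Phi_\Lambda$, which is subharmonic on $\{|\lambda|<4\mu\}\setminus\Lambda$, is nonpositive on the boundary of this set. It is therefore nonpositive at $0$, where $F=1$. □

**Theorem 5** *Let $\theta\ge20$ and $0\le\rho<1$.*

*(i) If $\rho\theta\ge1/2$, there is an instance with $\mathcal X=\mathcal Y=\mathbb R$ and $\widehat{\mathcal U}\ne\mathcal U$ on which $d(u^{\rm out})=d(u^0)$ for every $u^0$, every $N$ and every $N$-step method.*

*(ii) For every $N\ge1$ and $\iota\in\{1,2\}$, there are an instance, regular if $\iota=1$, and a point $u^0\notin\widehat{\mathcal U}$ such that every $N$-step method satisfies*

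$$d(u^{\rm out})\ge\frac12\exp\Big(-\frac{500N}\theta\Big(1-\iota\rho\theta+\frac4\theta\Big)_+\Big)d(u^0).\tag{21}$$

*Proof* (i) Let $f=-\kappa x^2/2$, $g=\kappa y^2/2$ and $K=\kappa$, where $2\kappa/\sqrt{1-\kappa^2}=\mu$. The vectors

$$e_1=\frac{(1,1)}{\sqrt{2(1-\kappa)}},\qquad e_2=\frac{(-1,1)}{\sqrt{2(1+\kappa)}}$$

are orthonormal for $[\cdot,\cdot]$, and $Ae_1=0$, $Ae_2=\mu e_1$. Hence $[Au,u]\ge-\frac\mu2|u|^2$ and $|Au|=\mu\,d(u)$, so this is an instance. Since $P(J_1)u^0-u^0\in\operatorname{ran}A=\widehat{\mathcal U}$, the distance never changes.

(ii) By (i), we may assume that $\rho\theta<1/2$ when $\iota=2$. We first choose a set $\Lambda$ of eigenvalues from Lemma 5 with

$$\Phi_\Lambda(0)\le3(1-\iota\rho\theta+4\mu)_+.\tag{22}$$

Suppose that $\iota=1$ or $\rho\theta\le1/3$. Define $\psi\in[0,\pi/2]$ by $\cos\psi=\min\{1,\rho/(s_0(1+s_0))\}$, and let $\Lambda=\{s_0e^{i\phi}:|\phi|\le\pi-\psi\}$. Its points satisfy Lemma 5(b). Since $s_0(1+s_0)\le\mu(1+4\mu)$,

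$$\Phi_\Lambda(0)=-\tfrac12\log\frac{1+\cos\psi}2\le1-\cos\psi\le(1-\rho\theta+4\mu)_+.$$

This implies (22).

Suppose next that $\iota=2$ and $1/3<\rho\theta<1/2$. Put $x_0=(s-2\rho(1-s))/(1-s^2)$. Then

$$0<\frac{x_0}s=\frac{1-2\rho\theta+4\rho}{1-s^2}\le\frac{1-2\rho\theta+2\mu}{1-s^2}\le\frac12.$$

The points of $\Lambda=\{x_0+it:|t|\le s/2\}$ satisfy Lemma 5(c), and $\Phi_\Lambda(0)\le2x_0/s$ gives (22).

Let $B$ be the exponential in (21). Let $\mathcal P$ be the affine space of real polynomials with $\deg P\le N$ and $P(1)=1$, and write $F_P(\lambda)=P(1/(1+\lambda))$. By Lemma 6 and (22), every $P\in\mathcal P$ has $|F_P|>B/2$ somewhere on $\Lambda_0\cup\Lambda$.

Fix $N+1$ points of this set. The polynomials in $\mathcal P$ with $|F_P|\le B/2$ at all of them form a compact set. By adding finitely many points, we obtain $\lambda_1,\dots,\lambda_n\in\Lambda_0\cup\Lambda$ with $\max_i|F_P(\lambda_i)|>B/2$ for all $P\in\mathcal P$. The function $\sum_i\pi_i|F_P(\lambda_i)|^2$ is convex in $P$ and linear in the probability vector $\pi$. By the minimax theorem, there is $\pi$ such that

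$$\sum_i\pi_i|F_P(\lambda_i)|^2\ge B^2/4\qquad\forall\,P\in\mathcal P.$$

For each $i$, take an instance from Lemma 5 with eigenvalue $\lambda_i$. It has a nonzero complex-valued real-linear functional $l_i$ with $l_i(Au)=\lambda_il_i(u)$. Normalize it so that $\max_{|u|=1}|l_i(u)|=1$, with the maximum attained at $u_i$. Since $l_i$ vanishes on $\ker A$,

$$d(P(J_1)u_i)\ge|l_i(P(J_1)u_i)|=|F_P(\lambda_i)|.$$

In particular, $d(u_i)=1$. On the direct sum of these instances, the point $u^0=(\sqrt{\pi_i}\,u_i)_i$ has $d(u^0)=1$ and $d(P(J_1)u^0)\ge B/2$ for all $P\in\mathcal P$. □

By homogeneity, $u^0$ may be taken arbitrarily close to a solution. Part (i) shows that the condition $\rho\theta<1/2$ in Theorem 3 is exact. Under isolated calmness, part (ii) excludes any rate depending only on $\rho$ and $\theta$ once $\rho\theta\ge1+4/\theta$. So the constant $1$ in Theorem 4 cannot be replaced by a larger constant.

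If $\delta=1-\iota\rho\theta\ge1/\theta$, then (21) shows that reducing the distance by a factor $\epsilon$ requires, in the worst case,

$$N\ge\frac{\theta}{2500\,\delta}\log\frac1{2\epsilon}.$$

This matches the exponents of Theorem 2 (take $\rho=0$) and Theorem 4 up to absolute constants. It matches that of Theorem 3 up to the additional factor $\log(12/\delta)$.

**Remark 1** Relaxation alone tolerates much less nonconvexity. Take $\rho=2/\theta^2$ and apply Lemma 5(b) with $\operatorname{Re}\lambda=-s_0^2$. Then $\lambda/(1+\lambda)$ is purely imaginary. The associated functional $l$ is injective on $\mathbb R^2$, because $\lambda$ is not real. For real $t$, the step $u\mapsto u-t(u-J_1(u))$ multiplies $|l(u)|$ by $|1-t\lambda/(1+\lambda)|\ge1$. PDA, and I-PDA with exact inner solutions, consist of such steps. They therefore fail to converge to the solution from every $u^0\neq0$. Theorem 4 applies to the same problem with $\delta\ge0.9$ and $r=\infty$.

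## 6 Applications to some optimization models

### 6.1 Convex piecewise linear-quadratic models

If $\partial f$ and $\partial g$ are piecewise polyhedral, then so is $A^{-1}$. Robinson's theorem [17], which states that such mappings are locally upper Lipschitz, then gives calmness at every KKT point. This covers the models in [12, Section 5]: matrix games, $\ell_1$-regularized and nonnegative least squares, the elastic net, the fused LASSO, and TV-$\ell_2$ restoration with anisotropic total variation. Theorem 2 applies to all of them and needs no estimate of $\theta$.

### 6.2 Weakly convex models

Suppose that $f+\frac{\rho_0}2\|\cdot\|^2$ and $g+\frac{\rho_0}2\|\cdot\|^2$ are convex. Suppose also that the Euclidean bound $\mathrm{dist}(u,\widehat{\mathcal U})\le\theta_0\|t\|$ holds for $t\in Tu$ and $u$ near $\hat u$. For $\tau=\sigma$, the spectrum of $G$ lies in $[1/\tau-L,1/\tau+L]$, so we may take

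$$\rho=\frac{\tau\rho_0}{1-\tau L},\qquad\theta=\frac{(1+\tau L)\theta_0}\tau,\qquad\rho\theta=\rho_0\theta_0\,\frac{1+\tau L}{1-\tau L}.$$

For small enough $\tau$, Theorem 3 thus applies whenever $\rho_0\theta_0<1/2$. Under isolated calmness, Theorem 4 applies whenever $\rho_0\theta_0<1$. Since $\theta\to\infty$ as $\tau\to0$, any prescribed $\eta<1$ is then admissible in Theorem 4 as well.

Least squares problems with the minimax concave or SCAD penalty are weakly convex and have piecewise polyhedral KKT operators. They are therefore calm, and the condition on $\rho_0\theta_0$ is the remaining restriction on the data.

## 7 Conclusions

Adding an anchor to the inexact primal-dual step improves the exponent of linear convergence under calmness from order $\theta^{-2}$ to order $\theta^{-1}$, with a fixed relative tolerance. For convex data this needs no knowledge of $\theta$, and global convergence and the ergodic rate are retained. For weakly convex data with known constants, local linear convergence holds when $\rho\theta<1/2$, and when $\rho\theta<1$ under isolated calmness and the stated tolerance bound. Neither constant can be increased for methods built from affine combinations of primal-dual steps.

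Some questions remain open. We do not know whether the logarithm in Theorem 3 is necessary. Our upper and lower exponents also do not match when $\delta$ is much smaller than $1/\theta$. Finally, the lower bounds do not cover methods that vary $\tau,\sigma$ or combine the primal and dual blocks with different coefficients.
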